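# The Attainability Gap for Fisher Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Donoho and Liu showed that the Fisher information $I(F)=4\int|\nabla\sqrt f|^2$ has a linear Hellinger modulus when the second derivative of $\sqrt f$ is bounded in $L_2$. They suggested that root-$n$ estimation might therefore be possible. We show that it is not, and we find the correct rate.

Let $f$ be supported in $[0,1]^d$, with $\sqrt f$ in a Sobolev ball of order $s>1$ on $\mathbf R^d$. We prove that in every Hellinger neighborhood of a density strictly inside the ball, the minimax root-mean-square error is at least a constant times

$$(n\log n)^{-2(s-1)/(2s+d)}+n^{-1/2}.$$

We construct an estimator attaining this rate, logarithm included, for all $s>1$ when $d=1$, and for $1<s<5/2$ in every dimension.

On an interval, two derivatives thus give the rate $(n\log n)^{-2/5}$. Root-$n$ estimation is possible exactly when $s\ge5/2$, whereas the known threshold for densities bounded away from zero is $9/4$. For $s>5/2$ the modulus gives the correct constant as well. Without the restriction on the support, no estimator is uniformly consistent, whatever the value of $s$.

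**AMS subject classifications:** Primary 62G20; secondary 62G05, 62C20.

**Key Words and Phrases:** Fisher information, Hellinger modulus, Minimax rates, Moment matching, Score matching, $U$-statistics.

## 1. Introduction

### 1.1. Background

Suppose $X_1,\dots,X_n$ are i.i.d. from $F\in\mathbf F$ and we wish to estimate $T(F)$. Donoho and Liu (1987) bound the local minimax error from below by a multiple of $b(n^{-1/2})$, where $b$ is the Hellinger modulus of continuity of $T$. For linear functionals on convex classes, a modulus bound of this kind is attainable under mild conditions (Donoho and Liu, 1991). For nonlinear functionals it need not be (Ritov and Bickel, 1990).

Fisher information would seem to be an especially favorable nonlinear case. It is a quadratic form in $\sqrt f$, the coordinate in which Hellinger distance is Euclidean. Theorem 5.2 of Donoho and Liu (1987) gives $b(\varepsilon)=O(\varepsilon)$ on the class where $\int((\sqrt f)''{})^2$ is bounded. The authors regard this class as the natural one and raise the possibility of a root-$n$ rate on it.

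Later work treats functionals $\int\phi(f,f')$ with a smooth integrand (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1997). With $s$ derivatives, the root-$n$ threshold is $s=9/4$, and below it one has the lower bound $n^{-4(s-1)/(4s+1)}$. For Fisher information, a smooth integrand means that $f$ stays away from zero. Plug-in estimators have been analyzed without that assumption (Bhattacharya, 1967; Cao et al., 2020). We know of no earlier determination of the minimax rate on the class of Donoho and Liu.

### 1.2. The Results

The hardest part of the problem lies where the density is small. For densities supported in an interval, we obtain the last column of the following table.

| Smoothness of $\sqrt f$ | Modulus bound | Bound for smooth integrands | Minimax rate |
|---|---|---|---|
| $s=2$ | $n^{-1/2}$ | $n^{-4/9}$ | $(n\log n)^{-2/5}$ |
| $s=9/4$ | $n^{-1/2}$ | $n^{-1/2}$ | $(n\log n)^{-5/11}$ |
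| $s\ge5/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Section 3 gives the lower bound for all $s>1$ and all $d$. It also shows that on the class as originally stated, with unrestricted support, the minimax risk does not tend to zero. Sections 4 and 5 give the matching upper bound when $d=1$ or $s<5/2$. For $d=1$ and $s>5/2$ they show that $b(n^{-1/2})/2$ is the exact local asymptotic minimax error. We do not determine the rate when $d\ge2$ and $s\ge5/2$.

### 1.3. Sources of the Methods

Moment matching and polynomial approximation for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The effective sample size $n\log n$ is familiar from entropy estimation (Jiao et al., 2015; Wu and Yang, 2016). The closest work is that of Han, Jiao, Weissman and Wu (2020), on the entropy of a density with at most two derivatives and no positive lower bound. Our lower bound follows their general plan.

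The estimator starts from the variational formula for Fisher information (Huber, 1964) and the associated score estimate (Cox, 1985; Hyvärinen, 2005). It removes bias with $U$-statistics for matrix polynomials, as in Robins et al. (2008) and Kong and Valiant (2018).

The main additional ingredient is Lemma 4.1. It controls the score near the zeros of $f$, and it remains effective beyond two derivatives, up to the threshold $5/2$.

## 2. Preliminaries

Write $r=\sqrt f$, and let $\|\cdot\|$ be the norm of $L_2(\mathbf R^d)$, so that $H(F,G)=\|\sqrt f-\sqrt g\|$. Put $|u|_s^2=\int|\xi|^{2s}|\hat u(\xi)|^2d\xi$, normalized so that $|u|_1=\|\nabla u\|$. Hölder's inequality gives

$$|u|_t\le\|u\|^{1-t/s}|u|_s^{t/s},\qquad 0\le t\le s. \tag{2.1}$$

For $s>1$ define

$$\mathbf S_s(L)=\{F:|r|_s\le L\},\qquad \mathbf S^0_s(L)=\{F\in\mathbf S_s(L):F([0,1]^d)=1\}.$$

The class of Donoho and Liu is $\mathbf S_2(L)$ with $d=1$. On either class $I(F)=4|r|_1^2\le4L^{2/s}$.

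We call $F_0$ *interior* if $|r_0|_s<L$. Let $N_\delta(F_0)$ be the Hellinger ball of radius $\delta$ in the class under discussion, and put

$$b(\varepsilon)=\sup_{F\in N_\varepsilon(F_0)}|I(F)-I(F_0)|,\qquad R_n(\mathbf G)=\inf_{T_n}\sup_{F\in\mathbf G}\big(E_F(T_n-I(F))^2\big)^{1/2}.$$

For $s\ge2$ the modulus is at most linear, as Donoho and Liu observed:

$$|I(F)-I(F_0)|=4\Big|\int(r-r_0)\,\Delta(r+r_0)\Big|\le8L^{2/s}H(F,F_0). \tag{2.2}$$

Throughout, $\alpha=2(s-1)/(2s+d)$ and $n$ is large. Unnumbered constants $c,C$ may change from line to line. They depend only on $d,s,L$ and, in lower bounds, on $F_0$ and $\delta$. The proofs are collected in section 7.

## 3. The Lower Bound

**Theorem 3.1. (Bounded Support)** *Let $d\ge1$, $s>1$, $\delta>0$, and let $F_0$ be interior in $\mathbf S_s^0(L)$. For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{F\in N_\delta(F_0)}P_F\{|T_n-I(F)|\ge c\,(n\log n)^{-\alpha}\}\ge\tfrac12. \tag{3.1}$$

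*Moreover $R_n(N_\delta(F_0))\ge c\{(n\log n)^{-\alpha}+n^{-1/2}\}$ for large $n$. In particular, the root-$n$ rate is impossible if $s<2+d/2$.*

**Theorem 3.2. (Unbounded Support)** *Let $d\ge1$, $s>1$, $\delta>0$, and let $F_0$ be interior in $\mathbf S_s(L)$. With neighborhoods taken in this class, (3.1) holds with $(n\log n)^{-\alpha}$ replaced by $1$.*

The exponent can be read off from the construction. Fill an empty region with about $h^{-d}$ bumps of $r$, each of width $h$ and typical height $h^s$. Together they carry Fisher information of order $h^{2s-2}$. A two-point argument can hide them only when their *total* probability $h^{2s}$ is $O(1/n)$. With suitable random heights and shapes, it suffices that their *individual* probabilities $h^{2s+d}$ be of order $1/(n\log n)$.

The randomization uses the following priors.

**Lemma 3.3. (Priors)** *There are absolute constants $c,C>0$ with the following property. For each integer $k\ge2$ there are probability measures $\mu_0,\mu_1$ on $[0,4k^2]$ which have the same moments up to order $k$, have mean at most $C$, and satisfy*

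$$\int\frac{d(\mu_1-\mu_0)(t)}{t+x}\ge c\qquad\text{for all }x\in[\tfrac12,1].$$

## 4. Approximating the Score

The score $2\nabla r/r$ may be unbounded, so the smoothness of $r$ does not directly tell us how well it can be approximated. We first replace $r$ by a positive function that varies slowly at scale $h$.

Fix $F\in\mathbf S_s^0(L)$ and $0<h\le1/2$. Let $K$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and put $\rho=r*h^{-d}K(\cdot/h)$. Every derivative of $K$ is bounded by a multiple of $K$. Since $r\ge0$, it follows that $\rho$ is a positive Schwartz function with

$$|D^j\rho|\le C(j,d)\,h^{-j}\rho. \tag{4.1}$$

Define

$$\Lambda=\begin{cases}h^{2s},&1<s<5/2,\\ h^5\log(1/h),&s=5/2,\\ h^5,&s>5/2.\end{cases}$$

**Lemma 4.1. (Cubic Inequality)**

$$\int\frac{|D^2\rho|^3}{\rho}+\int\frac{|\nabla\rho|^6}{\rho^4}\le C\Lambda h^{-6}.$$

A zero of the form $r(x)=x^2$ contributes about $h^{-1}$ to these integrals, which explains why $\Lambda$ stops improving at $s=5/2$. The proof shows that many such zeros force many oscillations of the second derivative.

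For $a\in h\mathbf Z^d$ let $Q=a+[-h,h]^d$, and put

$$w_Q(x)=1_Q(x)\prod_i\cos^2\frac{\pi(x_i-a_i)}{2h}.$$

Retain the $M\asymp h^{-d}$ cubes meeting $[0,1]^d$. They have bounded overlap, and $\sum w_Q=1$ near $[0,1]^d$.

Put $\omega=2\nabla\rho/\rho$. Let $\psi_Q^0$ be the affine vector field for which $\omega-\psi_Q^0$ and its first derivatives have mean zero on $Q$. Define

$$e_Q=h^2\!\int_Q|2\nabla r-\omega r|^2+\int_Q\big(h^2|\omega-\psi_Q^0|^2+h^4|D(\omega-\psi^0_Q)|^2\big)f+\min_{\deg q\le2}\int_Q(r-q)^2,$$

where the minimum is over polynomials.

**Lemma 4.2. (Local Approximation)** *We have $\sum_Qe_Q\le C\Lambda$ and $\|(r/\rho-1)\Delta\rho\|^2\le C\Lambda h^{-4}$.*

## 5. Attainability

**Theorem 5.1. (Rate)** *Suppose that $d=1$ and $s>1$, or that $d\ge2$ and $1<s<5/2$. Then*

$$R_n(\mathbf S^0_s(L))\le C\{(n\log n)^{-\alpha}+n^{-1/2}\}.$$

**Corollary.** *Let $d=1$ and let $F_0$ be interior in $\mathbf S_s^0(L)$. The root-$n$ rate is attainable on $N_\delta(F_0)$ if and only if $s\ge5/2$. For $s=2$ the minimax rate is $(n\log n)^{-2/5}$.*

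**Theorem 5.2. (Constant)** *Let $d=1$, $s>5/2$, and let $F_0$ be interior in $\mathbf S_s^0(L)$. Put $\sigma^2(F)=16\|r''\|^2-I(F)^2$. Then $b(\varepsilon)\sim2\sigma(F_0)\varepsilon$ as $\varepsilon\to0$. The upper and lower limits, as $n\to\infty$, of*

$$\frac{R_n(N_\delta(F_0))}{b(n^{-1/2})/2}$$

*both tend to $1$ as $\delta\to0$.*

### 5.1. A Local Variational Formula

Fix a basis of the affine vector fields, and write its members as the columns of a matrix $U(y)$. On the cube $Q$ with center $a$, put $y=(x-a)/h$ and $\psi_\theta(x)=h^{-1}U(y)\theta$. We usually suppress the index $Q$. Define a matrix function $\mathsf A$ and a vector function $\mathsf B$ by

$$\mathsf A(x)=w(x)U(y)^TU(y),\qquad \theta^T\mathsf B(x)=-h^2\operatorname{div}(w\psi_\theta)(x).$$

Both vanish off $Q$ and have norm at most some $C_1=C_1(d)\ge1$. Put

$$A=E\mathsf A(X),\qquad B=E\mathsf B(X),\qquad m=F(Q),\qquad I_Q=4\int w|\nabla r|^2.$$

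Then $\sum I_Q=I(F)$, and integration by parts gives

$$G(\theta):=2\theta^TB-\theta^TA\theta=h^2I_Q-h^2\int w\,|2\nabla r-\psi_\theta r|^2. \tag{5.1}$$

By (4.1), $\psi_Q^0=\psi_{\theta^0}$ for some $\theta^0$ with $|\theta^0|\le C_0=C_0(d)$. Also $h^2I_Q-G(\theta^0)\le2e_Q$.

When $A$ is invertible, $\max G=G(\theta)+v^TA^{-1}v$, where $v=B-A\theta$. We shall replace the inverse by a polynomial. With $\mathcal T_k$ the Chebyshev polynomial of the first kind, define

$$\Phi(x)=\frac{1-\mathcal T_k(1-2x)}{2k^2x},\qquad P(x)=\frac{1-\Phi(x)}x=\sum_{l=0}^{k-2}a_lx^l.$$

Since $\Phi(\sin^2t)=(\sin kt/(k\sin t))^2$, we have $\Phi(0)=1$ and

$$0\le\Phi(x)\le1,\qquad x\Phi(x)\le k^{-2}\qquad(0\le x\le1). \tag{5.2}$$

The coefficients of $\mathcal T_k(1-2x)$ alternate in sign, so $\sum|a_l|\le\mathcal T_k(3)\le6^k$.

### 5.2. The Estimator

Take $k=\lfloor\gamma\log n\rfloor$, with $\gamma=\gamma(d,s)\in(0,1]$ small. Choose a pilot sample size $\nu$ and a bandwidth $h$ as follows.

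| Case | $\nu$ | $h$ |
|---|---|---|
| $s<5/2$ | $\lfloor n/2\rfloor$ | $(n\log n)^{-1/(2s+d)}$ |
| $s=5/2,\ d=1$ | $\lfloor n/2\rfloor$ | $(n\log^2n)^{-1/6}$ |
| $s>5/2,\ d=1$ | $\lfloor n/\sqrt{\log n}\rfloor$ | $(\nu\log n)^{-1/6}$ |

Put $\ell=(\log n)/\nu$ and $N=n-\nu$. In each case

$$M\ell\asymp\Lambda\log^2n. \tag{5.3}$$

**[E1]** From the first $\nu$ observations compute the empirical versions $\hat A,\hat B,\hat m$ for each cube. Let $\hat\theta$ be the maximizer of least norm of $2\theta^T\hat B-\theta^T\hat A\theta$ on $|\theta|\le C_0$. Put $\lambda=2C_1(\hat m+40\ell)$ and $\mathsf v(x)=\mathsf B(x)-\mathsf A(x)\hat\theta$.

**[E2]** Let $\bar\chi$ be the average, over the remaining $N$ observations, of

$$\chi=-\sum_Q\big\{2\operatorname{div}(w\psi_{\hat\theta})+w|\psi_{\hat\theta}|^2\big\}.$$

**[E3]** For $0\le l\le k-2$, let $\bar Y_l$ be the average, over ordered $(l+2)$-tuples of distinct remaining observations, of

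$$Y_l(x_0,\dots,x_{l+1})=\sum_Q\lambda^{-l-1}\,\mathsf v(x_0)^T\mathsf A(x_1)\cdots\mathsf A(x_l)\,\mathsf v(x_{l+1}).$$

**[E4]** Put $\tilde T_n=\bar\chi+h^{-2}\sum_la_l\bar Y_l$. Let $T_n$ be the point of $[0,4L^{2/s}]$ nearest to $\tilde T_n$.

## 6. Discussion

### 6.1. Could Another Hellinger Bound Succeed?

One might hope to repair the modulus by using all pairwise Hellinger distances. Our example rules out a formula of this kind that would be valid for all experiments.

Take $d=1$ and the parameter set $\mathbf S_2^0(L)$, with $L$ large enough that interior points exist. Compare a Poisson process of intensity $nf$ with the observation $dZ=\sqrt f\,dx+dW/(2\sqrt n)$ on $[0,1]$. In both experiments, the Hellinger affinity between the laws indexed by $F$ and $G$ is exactly $\exp(-nH^2(F,G)/2)$.

In the Gaussian experiment, estimate the squared Fourier coefficients of $r$ without bias up to frequency $J$, as in Donoho and Nussbaum (1990). The resulting estimate of $I$ has bias $O(J^{-2})$ and variance $O(n^{-1}+J^5n^{-2})$, hence error $O(n^{-4/9})$ for $J\asymp n^{2/9}$.

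The Poisson process, however, can be generated from $2n$ i.i.d. observations with probability tending to one. By (3.1), its error is at least of order $(n\log n)^{-2/5}$.

Ray and Schmidt-Hieber (2018) showed that sampling and white noise are not asymptotically equivalent for small densities. Here the difference appears as a power of $n$ in the rate for a single Hellinger-Lipschitz functional.

### 6.2. Higher Dimensions

For $d\ge2$ and $s\ge5/2$, Theorem 3.1 still holds, but our approximation bound no longer matches it. We do not know whether $s=2+d/2$ suffices for root-$n$ estimation.

## 7. Proofs

**Proof of Lemma 3.3**

Let $\mathcal U_{k-1}$ be the Chebyshev polynomial of the second kind, and put

$$W(x)=\frac1{k(y^2-1)\,\mathcal U_{k-1}(y)},\qquad y=1+\frac{x+2}{k^2}.$$

When $y=\cos\vartheta$, the denominator is $-k\sin\vartheta\sin k\vartheta$. Thus $W$ has simple poles at $x=-t_j$, where

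$$t_j=2+k^2(1-\cos(\pi j/k)),\qquad 0\le j\le k.$$

The residues are $\pm1$, or $\pm\frac12$ for $j=0,k$. Also $2+2j^2\le t_j\le4k^2$.

For $|x|\le1$ write $y=\cosh\vartheta$ with $\vartheta>0$. Then $k\vartheta\le\sqrt6$ and $\sqrt2\le k\sinh\vartheta\le\sinh k\vartheta$. Since $1/W=k\sinh\vartheta\sinh k\vartheta$, we get $c\le W(x)\le\frac12$.

Partial fractions define a signed measure $\mu$ on $\{0,1,t_0,\dots,t_k\}$ by

$$\int\frac{d\mu(t)}{t+x}=\frac{W(x)}{x(x+1)}.$$

The right side is $O(x^{-k-3})$ at infinity, so the moments of $\mu$ of orders $0,\dots,k+1$ vanish. The masses at $0$ and $1$ are $W(0)$ and $-W(-1)$, and $|\mu\{t_j\}|\le1/(t_j(t_j-1))$. Hence $\int(1+t)\,d|\mu|\le C$.

The positive and negative parts of $\mu$ have equal mass, lying between $W(0)$ and $C$. Normalize them to obtain $\mu_1$ and $\mu_0$. ∎

**Proofs of Theorems 3.1 and 3.2**

*Step 1: an empty region.* Choose a compactly supported root density $r_1$ with $|r_1|_s<L$ and $\|r_1-r_0\|<\delta/2$. For Theorem 3.1 take $r_1(x)=a^{d/2}r_0(ax)$ with $a>1$ close to $1$, which leaves the cube $[1/a,1]^d$ empty. For Theorem 3.2, multiply $r_0$ by a wide smooth cutoff and renormalize.

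*Step 2: one bump.* Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi\ge0$ and $\|\varphi\|=1$. Put $\zeta(y)=1+y_1$, $\bar\zeta=\int\varphi^2\zeta$, and

$$q_t=\varphi\sqrt{1+t\zeta},\qquad t\ge0.$$

Each derivative of $q_t$ is bounded by a constant times $\sqrt{1+t}$. So $J(t)=4\|\nabla q_t\|^2\le C(1+t)$.

Up to an affine function of $t$, $J(t)$ equals $\int\varphi^2t^2/(1+t\zeta)$. Polynomial division then gives

$$J(t)=\text{affine}(t)+\int\frac{\varphi^2\zeta^{-3}}{t+1/\zeta}\,dy.$$

Write $J_\iota=\int J\,d\mu_\iota$ for $\iota=0,1$. By Lemma 3.3, $J_1-J_0\ge c$.

*Step 3: many bumps.* Put $k=\lceil2\log n\rceil$ and $p=1/(300nk)$. Take $h=(n\log n)^{-1/(2s+d)}$ for Theorem 3.1 and $h=1$ for Theorem 3.2. In this proof let $M=\lfloor\kappa h^{2s}/p\rfloor$, where $\kappa\le1$ is a small constant.

For Theorem 3.1, $Mh^d\to600\kappa$. So in both cases $M$ disjoint cubes $x_i+(0,h)^d$ fit in the empty region. In both cases $M/k^4\to\infty$ and $M\le300nk$.

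For $\mathbf t=(t_1,\dots,t_M)$ define

$$u(x)=(ph^{-d})^{1/2}\sum_iq_{t_i}\Big(\frac{x-x_i}h\Big),\qquad g_{\mathbf t}=r_1^2+u^2,\qquad f_{\mathbf t}=\frac{g_{\mathbf t}}{1+\|u\|^2}.$$

Under prior $\iota$, let the $t_i$ be i.i.d. $\mu_\iota$, with common mean $\bar t$. By Chebyshev's inequality,

$$M^{-1}\sum t_i=\bar t+o_P(1),\qquad M^{-1}\sum J(t_i)=J_\iota+o_P(1).$$

The supports are disjoint, so $|u|_j^2\le Cph^{-2j}\sum(1+t_i)$ for $j=0$ and $j=\lceil s\rceil$. By (2.1), with probability tending to one, $|u|_s^2\le C\kappa$ and $\|u\|^2\le C\kappa$. Now $|\sqrt{f_{\mathbf t}}|_s\le|r_1|_s+|u|_s$ and $\|\sqrt{f_{\mathbf t}}-r_1\|\le\|u\|$. For small $\kappa$, therefore, $F_{\mathbf t}\in N_\delta(F_0)$ with probability tending to one under each prior.

Also

$$I(F_{\mathbf t})=\frac{4|r_1|_1^2+ph^{-2}\sum J(t_i)}{1+p\sum(1+\bar\zeta t_i)}=\frac{4|r_1|_1^2+Mph^{-2}J_\iota}{1+Mp(1+\bar\zeta\bar t)}+o_P(h^{2s-2}).$$

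The last denominator does not depend on $\iota$. Thus the two priors concentrate $I$ near values whose difference $D_n$ is at least $ch^{2s-2}$.

*Step 4: the priors cannot be distinguished.* Observe a Poisson process of intensity $2ng_{\mathbf t}$. Within cube $i$ it is the superposition of two independent parts. The first does not depend on $t_i$. The second consists of a Poisson number of points from a fixed density, and the mean of that number is

$$2np\bar\zeta t_i\le\tau:=16k/300.$$

Expand each Poisson probability as a power series in its mean. Terms of degree at most $k$ have equal expectations under the two priors. The total variation distance between the two mixtures on one cube is therefore at most

$$\sum_{i+j>k}\frac{\tau^{i+j}}{i!\,j!}=\sum_{l>k}\frac{(2\tau)^l}{l!}\le\sum_{l>k}\Big(\frac{2e\tau}k\Big)^l\le e^{-k}\le n^{-2}.$$

The cubes are independent, so the distance between the full mixtures is at most $Mn^{-2}\to0$.

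With probability tending to one the process has at least $n$ points. Given their number, the points in random order are i.i.d. $f_{\mathbf t}$. Apply an estimator $T_n$ to the first $n$ of them, and select the prior whose central value is nearer.

Suppose that $\sup_{N_\delta(F_0)}P_F\{|T_n-I(F)|\ge D_n/4\}\le\frac12-\epsilon$ along a subsequence. The two error probabilities of our test would then sum to at most $1-2\epsilon+o(1)$, a contradiction. This proves (3.1) and Theorem 3.2.

*Step 5: the root-$n$ term.* Take a smooth root density $q$ in the empty cube with $|q|_1\ne|r_1|_1$. For small fixed $t_0>0$, the densities $(1-t)r_1^2+tq^2$, $t\in[t_0,2t_0]$, lie in $N_\delta(F_0)$. On this family $I$ is affine in $t$ with nonzero slope, and Hellinger distance is at most $C|t-t'|$. Le Cam's two-point argument gives $R_n\ge cn^{-1/2}$. ∎

**Proof of Lemma 4.1**

We first record some Fourier bounds. The multiplier of convolution with $K$ is a Schwartz function equal to $1-c_K|\xi|^2+O(|\xi|^4)$ near zero. Put

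$$z=r-\rho+c_Kh^2\Delta\rho.$$

The multipliers taking $r$ to $z$, $h\nabla(r-\rho)$, $h^3D^3\rho$ and $h^3D^3(r-z)$ are all bounded by $C|h\xi|^{\min(s,5/2)}$. Hence

$$\|z\|^2+h^2\|\nabla(r-\rho)\|^2+h^6\|D^3\rho\|^2+h^6\|D^3(r-z)\|^2\le C\Lambda. \tag{7.1}$$

Fix a unit vector $e$. For $y\perp e$ put $q(t)=\rho(y+te)$ and $g=q''$. Let $V(g)$ be the 2-variation of $g$: its square is the supremum of $\sum|g(b_i)-g(a_i)|^2$ over finite families of nonoverlapping intervals $[a_i,b_i]$.

*Step 1: the positive part of $g$.* Let $\lambda=2^j$, $j\in\mathbf Z$. Consider the components of $\{g>\lambda\}$ on which $g$ somewhere exceeds $2\lambda$, and let $n_\lambda$ be their number.

Let $t_*$ minimize $q$ on the closure of one such component. By (4.1), $q(t_*)\ge ch^2\lambda$. On the component, $q''\ge\lambda$ and $q'(t_*)(t-t_*)\ge0$, so

$$q(t)\ge\lambda\{ch^2+(t-t_*)^2/2\}.$$

The integral of $1/q$ over the component is thus at most $C/(\lambda h)$, and

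$$\int_{\{2\lambda<g\le4\lambda\}}\frac{g^3}q\le\frac{C\lambda^2n_\lambda}h.$$

In each component take the interval from its left endpoint to the first point where $g=2\lambda$. Across this interval $g$ increases by $\lambda$, and inside it $\lambda<g<2\lambda$. These intervals do not overlap, even for different $\lambda$. Therefore $\sum_\lambda\lambda^2n_\lambda\le V(g)^2$, and

$$\int g_+^3/q\le CV(g)^2/h.$$

*Step 2: the negative part.* Integration by parts, with boundary terms vanishing by (4.1), gives Jacobi's classical identity

$$\int\frac{q''}q\,g^2=\int\Big(g'-\frac{q'}qg\Big)^2-\int g'^2.$$

The left side is $\int g^3/q$. Hence $\int g_-^3/q\le\int g_+^3/q+\int g'^2$.

*Step 3: the first derivative.* We integrate by parts in the manner of Lions and Villani (1995). Differentiating $q'^5/q^3$ and applying Hölder's inequality,

$$\int\frac{q'^6}{q^4}=\frac53\int\frac{q'^4g}{q^3}\le\frac53\Big(\int\frac{q'^6}{q^4}\Big)^{2/3}\Big(\int\frac{|g|^3}q\Big)^{1/3}.$$

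All these integrals are finite by (4.1). Steps 1–3 give

$$\int\frac{|g|^3}q+\int\frac{q'^6}{q^4}\le C\Big\{\frac{V(g)^2}h+\int g'^2\Big\}. \tag{7.2}$$

*Step 4: the 2-variation.* This step is a form of a Besov embedding of Peetre (1976). For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. Hence $V(u)^2\le4\int|uu'|$ for smooth $u$.

Decompose $\partial_e^2\rho=\sum_{j\ge0}u_j$ by restricting its Fourier transform to $|\xi|<1$ for $j=0$, and to $2^{j-1}\le|\xi|<2^j$ otherwise. The series converges uniformly, and

$$\|u_j\|\le\beta_j2^{(2-s)j}(1+2^jh)^{-3},\qquad\text{with }\sum\beta_j^2\le C.$$

Since $V$ is a seminorm and $\|\partial_eu_j\|\le2^j\|u_j\|$, the Minkowski and Cauchy–Schwarz inequalities give

$$\int_{e^\perp}V(g)^2dy\le4\Big(\sum_j2^{j/2}\|u_j\|\Big)^2\le C\sum_j\frac{2^{(5-2s)j}}{(1+2^jh)^6}\le C\Lambda h^{-5}.$$

Integrate (7.2) over $y$ and use (7.1). The coordinate directions and their normalized pairwise sums together control $\nabla\rho$ and $D^2\rho$. This proves the lemma. ∎

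**Proof of Lemma 4.2**

Hölder's inequality and Lemma 4.1 give

$$\int|D^2\rho|^2|\nabla\rho|^2/\rho^2\le C\Lambda h^{-6}. \tag{7.3}$$

For the first term of $e_Q$, write

$$\nabla r-\tfrac12\omega r=\nabla(r-\rho)-(z-c_Kh^2\Delta\rho)\,\nabla\rho/\rho.$$

By (4.1), (7.1) and (7.3), its squared norm is at most $C\Lambda h^{-2}$.

For the second term, differentiation gives

$$\rho|D^2\omega|\le C\big(|D^3\rho|+|D^2\rho||\nabla\rho|/\rho+|\nabla\rho|^3/\rho^2\big),$$

so that $\int\rho^2|D^2\omega|^2\le C\Lambda h^{-6}$. Put $E_Q=h^2|\omega-\psi_Q^0|^2+h^4|D(\omega-\psi^0_Q)|^2$. By (4.1), $E_Q\le C$ on $Q$, $\sup_Q\rho\le C\inf_Q\rho$, and $f\le C(\rho^2+z^2)$. Two applications of Poincaré's inequality yield

$$\int_QE_Qf\le Ch^6\int_Q\rho^2|D^2\omega|^2+C\int_Qz^2.$$

For the third term, three applications of Poincaré's inequality to $r-z$ give the bound $C\int_Q(z^2+h^6|D^3(r-z)|^2)$. Summing over the cubes proves $\sum e_Q\le C\Lambda$.

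Finally, by (4.1),

$$\Big\|\frac{\Delta\rho}\rho\,(z-c_Kh^2\Delta\rho)\Big\|^2\le Ch^{-4}\|z\|^2+Ch^2\int\frac{|D^2\rho|^3}\rho\le C\Lambda h^{-4}.\qquad∎$$

**Proof of Theorem 5.1**

*Step 1: the pilot sample.* The entries of $\mathsf A(X)$ and $\mathsf B(X)$ are bounded and have variance at most $Cm$. Also $P(\hat m<m/2)\le e^{-\nu m/8}$, which is at most $n^{-10}$ when $m\ge80\ell$. By this bound and Bernstein's inequality, there is an event $\Omega$ of probability at least $1-Cn^{-9}$ on which every cube satisfies

$$|\hat A-A|+|\hat B-B|\le C(\sqrt{m\ell}+\ell),\qquad\max(C_1m,80\ell)\le\lambda\le C(m+\ell).$$

In particular the eigenvalues of $A/\lambda$ lie in $[0,1]$.

Because of the truncation in [E4], the complement of $\Omega$ contributes $O(n^{-9})$ to the mean squared error. On $\Omega$, truncation can only reduce the error. We therefore condition on a pilot sample in $\Omega$ and study $\tilde T_n$.

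*Step 2: accuracy of $\hat\theta$.* For polynomials $q$ of degree at most two,

$$\int w|U\theta|^2q^2\ge c|\theta|^2\int_Qq^2.$$

This follows by scaling and compactness, since a product of nonzero polynomials is nonzero. Take $q$ to be the minimizer in $e_Q$, and use $r^2\ge q^2/2-(r-q)^2$ together with the same inequality with $r$ and $q$ exchanged. We obtain

$$\theta^TA\theta\ge(cm-Ce_Q)|\theta|^2.$$

Next, $\theta^T(B-A\theta^0)=h^2\int w\,r\,\psi_\theta\cdot(2\nabla r-\psi_Q^0r)$. By Cauchy–Schwarz, $|B-A\theta^0|\le C\sqrt{me_Q}$.

Put $\eta=\hat\theta-\theta^0$, so that $|\eta|\le2C_0$. The definition of $\hat\theta$ gives $\eta^T\hat A\eta\le2\eta^T(\hat B-\hat A\theta^0)$. Combining these facts with Step 1,

$$cm|\eta|^2\le Ce_Q+C|\eta|(\sqrt{me_Q}+\sqrt{m\ell}+\ell).$$

Hence $m|\eta|^2\le C(e_Q+\ell)$. With $v=E\mathsf v(X)=B-A\theta^0-A\eta$, it follows that

$$\lambda|\eta|^2+|v|^2/\lambda\le C(e_Q+\ell). \tag{7.4}$$

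Also $|v|\le Cm\le C\lambda$, since $\mathsf v$ is bounded and vanishes off $Q$. The constants in this step depend only on $d$.

*Step 3: bias.* We have $E\tilde T_n=h^{-2}\sum_Q\Gamma_Q$, where

$$\Gamma_Q=G(\hat\theta)+\lambda^{-1}v^TP(A/\lambda)v.$$

By (5.1), $G$ is bounded above, so $A\theta^*=B$ for some $\theta^*$. Then $G(\theta^*)-G(\theta)=(\theta^*-\theta)^TA(\theta^*-\theta)$ and $v=A(\theta^*-\hat\theta)$. Hence

$$\Gamma_Q=G(\theta^*)-(\theta^*-\hat\theta)^TA\,\Phi(A/\lambda)(\theta^*-\hat\theta).$$

By (5.2), the matrix $A\Phi(A/\lambda)$ is nonnegative definite, is dominated by $A$, and has norm at most $\lambda k^{-2}$. Writing $\theta^*-\hat\theta=(\theta^*-\theta^0)-\eta$, we get

$$0\le h^2I_Q-\Gamma_Q\le2\{h^2I_Q-G(\theta^0)\}+2\lambda|\eta|^2k^{-2}\le C(e_Q+\ell k^{-2}).$$

Lemma 4.2 and (5.3) now give

$$|E\tilde T_n-I(F)|\le C\Lambda h^{-2}. \tag{7.5}$$

*Step 4: variance of the correction.* For a $U$-statistic with symmetric kernel $Y$ of order $t$, the decomposition of Hoeffding (1948) bounds the variance by

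$$\sum_{j=1}^t\binom tj^2\binom Nj^{-1}\delta_j,\qquad\delta_j=E\big(E[Y\mid X_1,\dots,X_j]\big)^2.$$

Apply this to the symmetrization of $Y_l$, for which $t=l+2\le k$. Its conditional expectation is an average of functions obtained from $Y_l$ by retaining $j$ arguments and integrating out the rest.

The term of $Y_l$ belonging to $Q$ is $\lambda$ times a product of factors $\mathsf v/\lambda$ and $\mathsf A/\lambda$. We bound the factors separately:

- A retained factor has norm at most $C\lambda^{-1}1_Q$.
- An integrated matrix factor has norm at most $1$.
- An integrated vector factor has norm $|v|/\lambda\le C$.

When $j=1$, at least one vector factor is integrated, so the mean square of the term is at most $Cm|v|^2/\lambda^2\le C|v|^2/\lambda$. When $j\ge2$, it is at most $C^j\lambda^{2-2j}m^j\le C^j\lambda^{2-j}$. Bounded overlap and (7.4) give

$$\delta_1\le C\sum_Q(e_Q+\ell),\qquad\delta_j\le C^jM(80\ell)^{2-j}\quad(j\ge2).$$

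Now $\binom Nj^{-1}\le(j/N)^j$, $j\le k\le80N\ell$, $N\ge n/2$ and $1/n\le\ell$. Therefore

$$\operatorname{Var}\bar Y_l\le C^kn^{-1}\sum_Q(e_Q+\ell),$$

with $C$ depending only on $d$. Recall that $\sum|a_l|\le6^k$, and that $1/h$ exceeds a positive power of $n$. Choose $\gamma$ so that $(6\sqrt C)^k\le h^{-d/4}$. Then

$$\operatorname{sd}\Big(h^{-2}\sum a_l\bar Y_l\Big)\le\frac{C\epsilon_n}{\sqrt n},\qquad\epsilon_n:=h^{-2-d/4}\Lambda^{1/2}\log n. \tag{7.6}$$

*Step 5: the linear term.* We have $2\operatorname{div}\omega+|\omega|^2=4\Delta\rho/\rho$. Since $\sum w_Q=1$ near the support of $f$, on that support

$$\chi+\frac{4\Delta\rho}\rho=-\sum_Q\big\{2\operatorname{div}(w(\psi_{\hat\theta}-\omega))+w(|\psi_{\hat\theta}|^2-|\omega|^2)\big\}.$$

The term belonging to $Q$ is at most $Ch^{-2}(E_Q^{1/2}+|\eta|)1_Q$ in absolute value, with $E_Q$ as in the proof of Lemma 4.2. Both parts of that lemma, with (7.4) and (5.3), yield

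$$\|\chi r+4\Delta\rho\|\le Ch^{-2}\Lambda^{1/2}\log n\le C\epsilon_n. \tag{7.7}$$

Plancherel's theorem gives $\|\Delta\rho\|\le C(1+h^{s-2})\le C(1+\epsilon_n)$. Hence $\operatorname{sd}(\bar\chi)\le C(1+\epsilon_n)/\sqrt n$.

*Step 6: conclusion.* The root-mean-square error is at most

$$C\{\Lambda h^{-2}+(1+\epsilon_n)n^{-1/2}\}.$$

If $s<5/2$, then $\Lambda h^{-2}=(n\log n)^{-\alpha}$ and

$$\epsilon_nn^{-1/2}=\Lambda h^{-2}\cdot h^{d/4}(\log n)^{3/2}=o(\Lambda h^{-2}).$$

If $d=1$ and $s\ge5/2$, then $\epsilon_n\le Ch^{1/4}(\log n)^{3/2}\to0$. In this case $\Lambda h^{-2}$ is $O(n^{-1/2})$ for $s=5/2$ and $o(n^{-1/2})$ for $s>5/2$. ∎

**Proof of Theorem 5.2**

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this twice, $r''=0$ almost everywhere on $\{r=0\}$. The function $\chi_F=-4r''/r$ therefore has mean $I(F)$ and variance $\sigma^2(F)$ under $F$.

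By Plancherel's theorem, $\|\rho''-r''\|\le Ch^{1/2}$. So (7.7) shows that $\chi-\chi_F\to0$ in $L_2(F)$, uniformly over the class and over $\Omega$. Since $N/n\to1$, (7.5) and (7.6) give, uniformly in $F$,

$$nE_F(T_n-I(F))^2\le\sigma^2(F)+o(1).$$

By (2.1), $\sigma$ is Hellinger continuous on the class. Hence

$$\lim_{\delta\to0}\limsup_{n\to\infty}\sqrt n\,R_n(N_\delta(F_0))\le\sigma(F_0).$$

Put $g=-4r_0''-I(F_0)r_0$. Then $g\perp r_0$ and $\|g\|=\sigma(F_0)$. This norm is positive, because the differential equation $g=0$ has no nonzero compactly supported solution. For a member $F$ of the class with root density $r_0+u$,

$$I(F)-I(F_0)=2\int gu-I(F_0)\|u\|^2+4|u|_1^2=2\int gu+o(\|u\|),$$

uniformly in $F$, by (2.1) and $s>2$. Thus $\limsup b(\varepsilon)/\varepsilon\le2\sigma(F_0)$.

Conversely, $g$ vanishes almost everywhere outside the open set $\{r_0>0\}$. So $g/\|g\|$ is an $L_2$ limit of smooth unit vectors $u\perp r_0$ with compact support in that set. For each such $u$, the root densities $r_0\cos t+u\sin t$ belong to the class for small $|t|$. Along this path, Hellinger distance from $F_0$ is asymptotic to $|t|$, and $I$ has derivative $2\int gu$ at zero. Hence $b(\varepsilon)\sim2\sigma(F_0)\varepsilon$.

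The path is differentiable in quadratic mean, with information $4$. By the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), $n$ times the local minimax mean squared error is asymptotically at least the squared derivative divided by the information, that is, $(\int gu)^2$. Letting $u\to g/\|g\|$ gives $\liminf\sqrt n\,R_n(N_\delta(F_0))\ge\sigma(F_0)$ for every $\delta>0$. ∎
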